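\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\bn}{\mathbf n}
\newcommand{\be}{\mathbf e}
\newcommand{\db}{\bar\partial}
\allowdisplaybreaks

\title[A Lavrentiev gap for the 2D LLG equation]{A Lavrentiev gap in the magnetization control problem for the 2D Landau-Lifshitz-Gilbert equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the tracking problem for the Landau-Lifshitz-Gilbert (LLG) equation on a smooth bounded planar domain with Neumann data. The effective field consists of exchange and an applied field $u$, and the cost is the classical quadratic one, with $u$ measured in $L^2(0,T;H^1)$. A minimizer exists among weak solutions. We prove that, for every domain, time horizon and positive damping, there is a nonempty open set of initial states and targets on which this minimum is strictly smaller than the infimum over regular solutions. For these data the uncontrolled solution is regular, every optimal state is singular, and no penalty that enforces regularity recovers the optimal value as its weight tends to zero. The proof rests on a balance law for a moment of the bubble, which needs no symmetry and has two further consequences. First, on every such domain some smooth solutions with $u=0$ and energy arbitrarily close to $4\pi$ blow up in finite time. Second, consider an interior point $x_0$ where the energy concentrates holomorphically at the first singular time. A continuation that discards this energy, as Struwe's does, can be a limit of regular solutions with $H^1$-convergent data and fields bounded in $L^2(0,T;H^1)$ only if its antiholomorphic derivative at $x_0$ vanishes on a whole time interval.
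\end{abstract}

\maketitle

\section{Introduction}

The magnetization of a planar ferromagnet is a unit vector field $m:\Omega\times[0,T]\to\mathbb S^2$, where $\Omega\subset\mathbb R^2$ is a smooth bounded domain. Under the exchange interaction and an applied field $u$, it obeys the LLG equation
\begin{equation}\label{LLG}
\begin{cases}
m_t=\gamma\, m\times(\Delta m+u)-\alpha\, m\times(m\times(\Delta m+u)) &\text{in }\Omega_T:=\Omega\times(0,T),\\
\partial_\nu m=0 &\text{on }\partial\Omega\times(0,T),\\
m(\cdot,0)=m_0 &\text{in }\Omega .
\end{cases}
\end{equation}
Here $\alpha>0$ and $\gamma\in\mathbb R$ are arbitrary. The case $\gamma=0$ is the harmonic map heat flow. Put $\mathcal V=L^2(0,T;H^1(\Omega;\mathbb R^3))$. The classical way to select a field that steers $m$ towards targets $m_d$ and $m_\Omega$ is to minimize
\begin{equation}\label{CF}
\mathcal J(m,u)=\frac\omega2\|m-m_d\|^2_{L^2(\Omega_T)}+\frac12\|m(T)-m_\Omega\|^2_{L^2(\Omega)}+\frac12\|u\|^2_{\mathcal V},\qquad \omega\ge0 .
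\end{equation}

In one space dimension solutions stay regular, and a problem of this type was analyzed in \cite{DKPS}. In two dimensions, Patnaik and Sakthivel treated \eqref{CF} for small data and small fields \cite{PS1}. In \cite{PS2}, which is our starting point, they removed the smallness conditions by a device used for the Navier-Stokes equations in \cite{CC}. They put the term $\frac14\|\nabla m-\nabla m_d\|^4_{L^4(\Omega_T)}$ into the cost, which confines the problem to regular solutions. Assuming that some admissible field gives a regular solution, they obtained optimal controls and optimality conditions.

This leaves a basic question. Is the restriction to regular solutions only a convenience, so that the classical problem is recovered when the extra term is given a small weight? There is reason to expect so. Smooth maps are dense in $H^1(\Omega;\mathbb S^2)$ in two dimensions \cite{SU}, so the static Lavrentiev gap \cite{La} found by Hardt and Lin in three dimensions \cite{HL} does not occur. Moreover, formal and numerical results of van den Berg and Williams \cite{BW} indicate that blow-up is unstable, so that it should be cheap to avoid. We prove that the answer is nevertheless no. A weak solution can remove a bubble by letting it collapse. Along nearby regular solutions the bubble grows back, and preventing this has a definite cost.

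We recall what is known about singularities. Struwe \cite{St} continued the harmonic map flow past a singular time by restarting from the weak limit, which discards the concentrated energy. Continuations that restore a bubble were constructed for symmetric flows in \cite{BDH,T2}, and \cite{BW} argues that nearby smooth equivariant solutions behave in this way. Finite-time blow-up was proved for the harmonic map flow in \cite{CDY}, and without symmetry in \cite{DPW}. For the LLG equation it was proved on $\mathbb R^2$ by Wei, Zhang and Zhou \cite{WZZ}, through a gluing construction. Xiang \cite{X} recently showed how boundary controls can create or prevent blow-up of the corotational harmonic map flow, using a comparison principle that is not available for \eqref{LLG}.

\smallskip
\noindent{\bf The paper contains the following results.}
\begin{itemize}
\item \emph{A Lavrentiev gap.} The functional \eqref{CF} attains its minimum over weak solutions (Theorem \ref{T-EX}). On a nonempty open set of data this minimum lies strictly below the infimum over regular solutions, although the field $u=0$ gives a regular solution (Theorem \ref{T-GAP}). On that set it is optimal to create a singularity, and the modification made in \cite{PS2} changes the optimal value by an amount that does not vanish with its weight.
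\item \emph{Blow-up on every smooth bounded domain.} For an explicit family of data with energy near $4\pi$ we locate the data that blow up, and we show that no continuous choice of small fields keeps a certain loop of data regular (Theorem \ref{T-BU}). To our knowledge, blow-up for the LLG equation with $\gamma\neq0$ and Neumann conditions on a planar domain had not been proved. The argument is topological and uses no gluing.
\item \emph{An obstruction for large data.} Suppose that the energy concentrates holomorphically at an interior point $x_0$ at the first singular time, with any degree and any number of scales. If a continuation of Struwe's type is a limit of regular solutions with $H^1$-convergent data and fields bounded in $\mathcal V$, then $\partial_1m+m\times\partial_2m$ vanishes at $x_0$ on a time interval (Theorem \ref{T-OB}).
\end{itemize}

The common tool is a functional $P_\rho(m)$, defined without any decomposition into bubbles, whose time derivative can be computed up to small errors (Proposition \ref{P-KEY}). That the derivative of the outer field drives the scale and phase of a single bubble is known from matched asymptotics \cite{BHK,BW}, and it underlies the constructions in \cite{DPW,WZZ}. The new point is an estimate that expresses this principle for every regular solution. We also use the splitting of the energy into holomorphic and antiholomorphic parts, as developed for the flow by Topping \cite{T1,T3} and by Song and Waldron \cite{SW}. Theorem \ref{T-OB} can be seen as a dynamic relative of the repulsion estimate in \cite{T3}. Non-concentration of the tension field, which we need for sequences of controlled solutions, was proved for a single almost-holomorphic harmonic map flow by He, Li and Song \cite{HLS}.

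Section \ref{S2} states the results and collects identities. Section \ref{S3} proves the existence of optimal controls. The functional $P_\rho$ is studied in Section \ref{S4} and applied to large data in Section \ref{S5}. Section \ref{S6} treats solutions with one bubble, and Section \ref{S7} establishes the gap.

\section{Main Results and Function Spaces}\label{S2}

\subsection{Main Results}
Write $Jv=m\times v$, $u^\top=u-(u\cdot m)m$, $E(m)=\frac12\int_\Omega|\nabla m|^2dx$ and $\tau=\Delta m+|\nabla m|^2m$. Then the equation in \eqref{LLG} reads
\begin{equation}\label{EQ}
m_t=(\alpha+\gamma J)(\tau+u^\top).
\end{equation}
Let $\mathcal X=\{m_0\in H^2(\Omega;\mathbb S^2):\partial_\nu m_0=0\}$, with the $H^2$ topology. As in \cite{PS2}, a solution is \emph{regular} on a compact time interval $I$ if $m\in L^2(I;H^3(\Omega))$ and $m_t\in L^2(I;H^1(\Omega))$. It is regular in $D\times I$ if this holds with $D$ in place of $\Omega$.

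\begin{Def}\label{D-WS}
Let $m_0\in H^1(\Omega;\mathbb S^2)$ and $u\in\mathcal V$. Let $m\in L^\infty(0,T;H^1(\Omega;\mathbb S^2))$ satisfy $m_t\in L^2(\Omega_T)$ and $m(0)=m_0$, and define the tangent field $\tau\in L^2(\Omega_T)$ by \eqref{EQ}. We call $m$ a \emph{weak solution} if
\begin{gather}
\int_\Omega(m\times\tau)\cdot\phi\,dx=-\sum_{k=1}^2\int_\Omega(m\times\partial_km)\cdot\partial_k\phi\,dx\quad\text{for all }\phi\in H^1(\Omega)\text{ and a.e. }t,\label{WF}\\
E(m(t))+\int_0^t\!\!\int_\Omega\tau\cdot m_t\,dx\,ds\le E(m_0)\quad\text{for all }t\in[0,T].\label{EI}
\end{gather}
\end{Def}

For $\alpha=\gamma=1$, \eqref{WF} is the weak formulation of \cite{PS2}. By \eqref{EQ},
\begin{equation}\label{DIS}
\tau\cdot m_t=\frac{\alpha}{\alpha^2+\gamma^2}|m_t|^2-u\cdot m_t=\alpha|\tau|^2+(m\times\tau)\cdot J(\alpha+\gamma J)u^\top ,
\end{equation}
so \eqref{EI} is the usual energy inequality. Regular solutions satisfy it with equality.

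We impose componentwise box constraints $a(x,t)\le u(x,t)\le b(x,t)$, where $a\le-c_0$ and $b\ge c_0$ for some constant $c_0>0$. Infinite bounds are allowed. Let $\mathcal A_w$ be the set of pairs $(m,u)$ such that $u\in\mathcal V$ obeys these constraints and $m$ is a weak solution. Let $\mathcal A_r\subset\mathcal A_w$ consist of the pairs that are regular on $[0,T]$.

\begin{Thm}[Existence of Optimal Control]\label{T-EX}
For all $m_0\in H^1(\Omega;\mathbb S^2)$, $m_d\in L^2(\Omega_T)$ and $m_\Omega\in L^2(\Omega)$, the functional $\mathcal J$ attains its minimum on $\mathcal A_w$.
\end{Thm}

Our principal result compares this minimum with what regular solutions can achieve.

\begin{Thm}[Lavrentiev Gap]\label{T-GAP}
Let $\Omega$, $T$, $\alpha$, $\gamma$, $\omega$, $a$, $b$ be as above. There is $c>0$ such that, for every sufficiently small $\eps>0$, there is a nonempty open set $\mathcal O_\eps\subset\mathcal X\times L^2(\Omega_T)\times L^2(\Omega)$ with the following property. For all $(m_0,m_d,m_\Omega)\in\mathcal O_\eps$, the solution with $u=0$ is regular on $[0,T]$, and
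\begin{equation}\label{GAP}
\min_{\mathcal A_w}\mathcal J\ \le\ \eps^4\ <\ \frac{c\,\eps^2}{\log(1/\eps)}\ \le\ \inf_{\mathcal A_r}\mathcal J .
\end{equation}
In particular, no optimal state is regular. The set $\mathcal O_\eps$ contains triples of smooth $\mathbb S^2$-valued maps.
\end{Thm}

\begin{Rem}
For such a smooth triple, minimize $\mathcal J+\frac\delta4\|\nabla m-\nabla m_d\|^4_{L^4(\Omega_T)}$ over $\mathcal A_r$. The cost in \cite{PS2} is the case $\omega=0$, $\delta=1$. By \eqref{GAP}, the optimal values stay away from $\min_{\mathcal A_w}\mathcal J$ as $\delta\to0$. The same holds for any nonnegative penalty that is finite only on regular solutions.
\end{Rem}

The initial states come from the following family. Identify $x\in\mathbb R^2$ with $z=x_1+ix_2$, write $\db=\frac12(\partial_1+i\partial_2)$, and let
$$\Sigma(w)=\frac{(2\operatorname{Re}w,\ 2\operatorname{Im}w,\ 1-|w|^2)}{1+|w|^2},\qquad w\in\mathbb C\cup\{\infty\}.$$
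Fix a real nonconstant Neumann eigenfunction, $-\Delta g=\mu g$, and place the origin at a point of $\Omega$ where $\nabla g\ne0$. Fix $\chi_0\in C_c^\infty(\Omega)$ equal to $1$ near $0$. For $p\in\mathbb C\setminus\{0\}$ and small $\eps>0$ set
\begin{equation}\label{DATA}
m_0^{\eps,p}=\Sigma\Big(\frac{\eps}{\log(1/\eps)}\,\frac{p\,\chi_0}{z}+\eps g\Big),\qquad
\Gamma(t)=\frac{2\,\db g(0)}{\mu}\Big(\exp\big(-(\alpha+i\gamma)\mu t\big)-1\Big).
\end{equation}
These data are smooth and belong to $\mathcal X$, and their energy tends to $4\pi$ as $\eps\to0$. The curve $\Gamma$ is an arc of a logarithmic spiral, or a segment if $\gamma=0$. It satisfies $\Gamma(0)=0$ and $\Gamma(t)\ne0$ for $t>0$.

\begin{Thm}[Regularity and Blow-up]\label{T-BU}
\leavevmode
\begin{enumerate}[(i)]
\item Let $\mathcal K\subset\mathbb C\setminus\Gamma([0,T])$ be compact. There is $c>0$ such that, if $\eps<c$, $p\in\mathcal K$ and $\|u\|_{\mathcal V}\le c\eps$, then the solution starting from $m_0^{\eps,p}$ is regular on $[0,T]$.
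\item Let $0<t_1\le T$ and let $S\subset\mathbb C$ be a circle that separates $0$ from $\Gamma(t_1)$. There is $c>0$ with the following property. If $\eps<c$ and $p\mapsto u_p$ is a continuous map $S\to\mathcal V$ with $\|u_p\|_{\mathcal V}\le c\eps$, then for at least one $p\in S$ the solution with data $(m_0^{\eps,p},u_p)$ blows up at a time $T_*\le t_1$. This applies in particular to $u_p=0$.
\end{enumerate}
\end{Thm}

The last theorem shows that the mechanism behind the gap is not tied to this family. Put
$$e=\tfrac12|\nabla m|^2,\qquad q=m\cdot(\partial_1m\times\partial_2m),\qquad h=\partial_1m+m\times\partial_2m .$$
Thus $q$ is the topological charge density, and $h$ vanishes exactly for holomorphic maps. Suppose that a weak solution is regular on $[0,t]$ for all $t<T_*$. By \eqref{CQ} and \eqref{CE} below, the measures $e(t)\,dx$ and $q(t)\,dx$ have vague limits $\mathsf e_*$ and $\mathsf q_*$ in $\Omega$ as $t\uparrow T_*$.

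\begin{Def}
A point $x_0\in\Omega$ is a \emph{holomorphic singular point} at time $T_*$ if $\mathsf e_*(\{x_0\})=\mathsf q_*(\{x_0\})>0$. The solution \emph{discards the concentrated energy} at $x_0$ if there are a disc $D$ centred at $x_0$ and a time $T'\in(T_*,T]$ such that $m\in C([T_*,T'];H^1(D))$ and $m$ is regular in $D\times[s,T']$ for each $s\in(T_*,T')$.
\end{Def}

The first condition holds when the concentrating energy is carried by holomorphic spheres, in any number. The antiholomorphic case is reduced to it by reflecting $\Omega$. The second condition describes the local behaviour of Struwe's continuation.

\begin{Thm}[Obstruction to Regular Approximation]\label{T-OB}
Let $(m_n,u_n)$ be regular solutions on $[0,T]$ such that $m_n(0)$ converges in $H^1(\Omega)$, $u_n$ is bounded in $\mathcal V$, and $m_n\to m$ in $L^2(\Omega_T)$. Suppose that $m$ is regular on $[0,t]$ for all $t<T_*$, that it has a holomorphic singular point $x_0\in\Omega$ at time $T_*<T$, and that it discards the concentrated energy there. Then there is $T_1>T_*$ such that
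\begin{equation}\label{OB}
(\partial_1m+m\times\partial_2m)(x_0,t)=0\quad\text{for a.e. }t\in(T_*,T_1).
\end{equation}
\end{Thm}

\begin{Rem}
The theorem includes the case $u_n=0$. Unless the degeneracy \eqref{OB} occurs, a continuation of Struwe's type is therefore not a limit of smooth solutions with nearby data. We do not claim that \eqref{OB} is sufficient for approximability. We also do not treat boundary singularities, or points where bubbles of both orientations form together.
\end{Rem}

\subsection{Function Spaces and Inequalities}
We write $B_r=B_r(0)$ and $\|\cdot\|_p=\|\cdot\|_{L^p(\Omega)}$. Constants may depend on $\Omega,T,\alpha,\gamma$. We use the following known facts. The references for (F1) and (F2) take $\alpha=\gamma=1$, but these values play no role in the estimates.

\begin{enumerate}[(F1)]
\item For $m_0\in\mathcal X$ and $u\in\mathcal V$ there is a unique maximal regular solution. Either it is regular on $[0,T]$, or it \emph{blows up} at some $T_*\le T$. In the second case it is regular on $[0,t]$ for $t<T_*$, and $\int_0^{T_*}\|\nabla m\|_4^4\,dt=\infty$. See \cite{CaF}, \cite[Theorem 2.1]{PS1} and \cite[Section 3.2]{PS2}.
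\item The set of $(m_0,u)\in\mathcal X\times\mathcal V$ whose solution is regular on $[0,t_1]$ is open, and on it the solution depends continuously on $(m_0,u)$ in $C([0,t_1];H^2)$. This is the $H^2$ difference estimate of \cite[Lemma 4.2]{PS2} with the initial term retained. If $u=0$, parabolic regularity gives continuous dependence in $C^k(\overline\Omega\times[s,t_1])$ for all $k$ and $s>0$.
\item If $u=0$, a weak solution exists for every $m_0\in H^1(\Omega;\mathbb S^2)$; see \cite{AS}, and \cite{Ch} for $\gamma=0$.
\item If $\Delta\phi=\partial_1f\,\partial_2k-\partial_2f\,\partial_1k$ in a disc and $\phi=0$ on its boundary, then $\|\nabla\phi\|_{L^{2,1}}\le C\|\nabla f\|_{L^2}\|\nabla k\|_{L^2}$, where $L^{2,1}$ is the Lorentz space \cite[Theorem 3.4.1]{He}.
\item Let $U_0=\Sigma(1/z)$. If $m:\mathbb R^2\to\mathbb S^2$ has finite energy and $\int q\,dx=4\pi$, then there is a map
\begin{equation}\label{BUB}
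U(x)=R\,U_0\big((x-\xi)/\lambda\big),\qquad R\in SO(3),\quad\lambda>0,\quad\xi\in\mathbb R^2,
\end{equation}
with $\int|\nabla(m-U)|^2dx\le C\big(\int|\nabla m|^2dx-8\pi\big)$, where $C$ is universal \cite[Theorem 2.4]{BMS}.
\end{enumerate}

For a tangent vector $v$ put $v^c=v+iJv\in\mathbb C^3$. Set $\beta=h^c$ and $\kappa=(\alpha-i\gamma)^{-1}$.

\begin{Lem}\label{L-ID}
Wherever a solution is regular, it satisfies
\begin{gather}
e=q+\tfrac12|h|^2,\qquad|\beta|^2=2|h|^2,\qquad|\nabla m|\,|h|\le|\nabla\beta|,\label{ALG}\\
2\db\beta=\tau^c-|h|^2m=\kappa\,m_t^c-(u^\top)^c-|h|^2m,\label{DBAR}\\
q_t+\operatorname{div}j=0,\qquad j=(m_t\cdot J\partial_2m,\ -m_t\cdot J\partial_1m),\label{CQ}\\
e_t=\partial_1(m_t\cdot\partial_1m)+\partial_2(m_t\cdot\partial_2m)-\tau\cdot m_t,\label{CE}\\
\tfrac12\partial_t|h|^2=\partial_1(m_t\cdot h)-\partial_2(m_t\cdot Jh)-\tau\cdot m_t.\label{CH}
\end{gather}
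\end{Lem}

\begin{proof}
The two equalities in \eqref{ALG} follow by expanding. Since $m\cdot\beta=0$, we have $|m\cdot\partial_k\beta|=|\partial_km\cdot\beta|=|\partial_km|\,|h|$, which gives the inequality.

Let $\partial=\frac12(\partial_1-i\partial_2)$. Then $\beta=2(\partial m+i\,m\times\partial m)$ and $\db m\times\partial m=-\frac i2qm$. Hence $2\db\beta=\Delta m+i\,m\times\Delta m+2qm=\tau^c-|h|^2m$. The second form in \eqref{DBAR} follows from \eqref{EQ} and $(Jv)^c=-iv^c$.

The triple product of three tangent vectors vanishes, so
$$q_t=\partial_1\big(m\cdot(m_t\times\partial_2m)\big)+\partial_2\big(m\cdot(\partial_1m\times m_t)\big).$$
This is \eqref{CQ}. Identity \eqref{CE} is the product rule, and \eqref{CH} is the difference of \eqref{CE} and \eqref{CQ}.
\end{proof}

\begin{Lem}\label{L-LOC}
There is $h_0>0$ with the following property. For every regular solution and every Lipschitz function $\chi$ with compact support in $\Omega$,
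\begin{equation}\label{LA}
\frac d{dt}\int\chi^2|h|^2dx+\alpha\int\chi^2|\tau|^2dx\le C\int\big(|\nabla\chi|^2|h|^2+\chi^2|u|^2\big)dx .
\end{equation}
At each time at which $\|h\|_{L^2(\operatorname{supp}\chi)}\le h_0$, we also have
\begin{equation}\label{LB}
\int\chi^2|\nabla\beta|^2dx\le C\int\big(\chi^2|\tau|^2+|\nabla\chi|^2|h|^2\big)dx .
\end{equation}
\end{Lem}

\begin{proof}
To get \eqref{LA}, multiply \eqref{CH} by $\chi^2$ and use \eqref{DIS}, the bound $|m_t|\le C(|\tau|+|u|)$ and Young's inequality. Next, $\|\nabla(\chi\beta)\|_2=2\|\db(\chi\beta)\|_2$, and the embedding $W^{1,1}(\mathbb R^2)\subset L^2(\mathbb R^2)$ gives
$$\|\chi|h|^2\|_2\le C\|h\|_{L^2(\operatorname{supp}\chi)}\big(\|\chi\nabla\beta\|_2+\||h|\nabla\chi\|_2\big).$$
Inserting this in \eqref{DBAR} and absorbing the first term proves \eqref{LB}.
\end{proof}

From now on, $r_0\le1$ is a radius with $\overline B_{4r_0}\subset\Omega$, and $0<\rho\le r_0/4$. Define
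$$N_\rho(f)=\sup_{x\in B_\rho}\int_{B_\rho(x)}\frac{|f(y)|}{|x-y|}\,dy .$$
H\"older's inequality, and a splitting of the integral at $|x-y|=d\le\frac12$, give
\begin{equation}\label{NB}
N_\rho(f)\le C\rho^{1/3}\|f\|_{L^3(B_{r_0})},\qquad N_\rho(f)\le C\big(d\,\|f\|_\infty+\|f\|_2\sqrt{\log(1/d)}\big).
\end{equation}

\begin{Lem}\label{L-W}
If $m\in H^2(\Omega;\mathbb S^2)$ and $\|\nabla m\|_2\le\Lambda$, then
$$N_\rho(\nabla m)\le C(\Lambda,r_0)\big(1+\|h\|_{L^4(B_{r_0})}\big).$$
\end{Lem}

\begin{proof}
We have $\Delta m=-2\,\partial_1m\times\partial_2m+\big(\partial_1h-\partial_2(Jh)\big)$. On $B_{r_0}$ write $m=m'+m''+m'''$, where $m'$ and $m''$ solve the Dirichlet problems with these two right-hand sides and zero boundary values. By (F4), and since $|y|^{-1}\in L^{2,\infty}$, we get $N_\rho(\nabla m')\le C\Lambda^2$. Elliptic $L^4$ theory gives $\|\nabla m''\|_{L^4}\le C\|h\|_{L^4(B_{r_0})}$. Finally, $m'''$ is harmonic and bounded by $1$, so its gradient is bounded on $B_{r_0/2}$.
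\end{proof}

\section{Weak Solutions and Existence of Optimum}\label{S3}

A subscript $n$ marks a quantity computed from $m_n$.

\begin{Lem}\label{L-CP}
Let $(m_n,u_n)$ be weak solutions with $m_n(0)\to m_0$ in $H^1(\Omega)$ and $u_n\rightharpoonup u$ in $\mathcal V$. Along a subsequence, $m_n\to m$ in $C([0,T];L^2)$, $m_n(t)\rightharpoonup m(t)$ in $H^1$ for every $t$, and $\partial_tm_n\rightharpoonup m_t$, $\tau_n\rightharpoonup\tau$ in $L^2(\Omega_T)$. The limit is a weak solution with field $u$. Moreover:
\begin{enumerate}[(a)]
\item Let $M$ be a polynomial matrix-valued function and $\varphi\in L^\infty(0,T;C^1(\overline\Omega))$. Let $G_n$ be $m_n\times\tau_n$ or $\partial_km_n$, and let $G$ be the corresponding quantity for $m$. Then
$$\int_{\Omega_T}\varphi\,G_n\cdot M(m_n)u_n\longrightarrow\int_{\Omega_T}\varphi\,G\cdot M(m)u .$$
\item If $m$ is regular on $[0,t]$, then $m_n(t)\to m(t)$ strongly in $H^1(\Omega)$.
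\end{enumerate}
\end{Lem}

\begin{proof}
By \eqref{EI} and \eqref{DIS}, $m_n$ is bounded in $L^\infty(0,T;H^1)\cap H^1(0,T;L^2)$. This gives the stated convergences, and \eqref{EQ} and \eqref{WF} pass to the limit.

To prove (a), put $f_n=\varphi M(m_n)u_n$. Since $\||\nabla m_n||u_n|\|_{3/2}\le\|\nabla m_n\|_2\|u_n\|_6$, this sequence is bounded in $L^2(0,T;W^{1,3/2})$. It converges weakly to $\varphi M(m)u$. Let $\Pi_l$ be the projection onto the first $l$ Neumann eigenfunctions. The embedding $W^{1,3/2}\subset L^2$ is compact, so $\|(1-\Pi_l)f_n\|_{L^2(\Omega_T)}\to0$ as $l\to\infty$, uniformly in $n$. On the other hand, $G_n$ is bounded in $L^2(\Omega_T)$, and each of its Fourier coefficients converges boundedly for a.e.\ $t$. For $G_n=m_n\times\tau_n$ this follows from \eqref{WF}. Thus $\Pi_lG_n\to\Pi_lG$ strongly in $L^2(\Omega_T)$, and (a) follows.

The second form of \eqref{DIS}, statement (a) and weak lower semicontinuity now give
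$$E(m(t))\le\limsup_{n\to\infty}E(m_n(t))\le E(m_0)-\int_0^t\!\!\int_\Omega\tau\cdot m_t\,dx\,ds .$$
This proves \eqref{EI}. If $m$ is regular on $[0,t]$, the two outer terms are equal, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-EX}]
The set $\mathcal A_w$ is nonempty by (F3). Along a minimizing sequence the fields are bounded in $\mathcal V$, and the box constraints are weakly closed. Lemma \ref{L-CP} provides a limit in $\mathcal A_w$. The first two terms of $\mathcal J$ converge and the third is lower semicontinuous.
\end{proof}

\section{The Moment of a Bubble}\label{S4}

Fix a radial function $\eta\in C_c^\infty(B_1)$ with $\eta\ge0$ and $\int\eta=1$. Put
$$\eta_r=r^{-2}\eta(\cdot/r),\qquad f^r=\eta_r*f,\qquad K_r=\bar z\,\eta_r .$$
The kernel $K_r$ has mean zero and is supported in $B_r$. It satisfies $|K_r|\le C/r$ and $\int_0^\infty|K_r(y)|\frac{dr}r\le C/|y|$. Since $\eta$ is radial, $2\db K_r=-r\partial_r\eta_r$. Therefore
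\begin{equation}\label{REP}
f-f^\rho=\int_0^\rho K_r*(2\db f)\,\frac{dr}r,\qquad\int_0^\rho|K_r*f|\,\frac{dr}r\le CN_\rho(f)\qquad\text{in }B_\rho,
\end{equation}
the first formula being valid for $f\in H^2$.

Choose $\psi_\rho\in C_c^\infty(B_\rho;[0,1])$ with $\psi_\rho=1$ on $B_{\rho/2}$ and $|\nabla\psi_\rho|\le C/\rho$. For $m\in H^1(\Omega;\mathbb S^2)$ define
\begin{equation}\label{DEFP}
F_\rho=\int_0^\rho\big(K_r*m+i\,m^r\times(K_r*m)\big)\frac{dr}r,\qquad P_\rho(m)=\int\psi_\rho\,q\,F_\rho\,dx\in\mathbb C^3 .
\end{equation}

The definition comes from \eqref{DBAR}. We want to invert $\db$ and then integrate in time, but $m\times m_t$ is not a time derivative. In \eqref{DEFP} the factor $m$ is replaced at each scale by its local average, as in a paraproduct \cite{Bo}, and Lemma \ref{L-W} makes the resulting errors summable over all scales. The weight $q$ follows the bubbles wherever they are, because it obeys the continuity equation \eqref{CQ}.

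\begin{Lem}\label{L-PB}
Let $\|\nabla m\|_2\le\Lambda$. Then $|F_\rho|\le C\rho$ and $|P_\rho(m)|\le C(\Lambda)\rho$. If $\widetilde m\in H^1(\Omega;\mathbb S^2)$ and $\|m-\widetilde m\|_2\le d\le\frac12$, then
$$|P_\rho(m)|\le C(\Lambda)\big(\rho\|\nabla\widetilde m\|_2+d\sqrt{\log(1/d)}\big).$$
\end{Lem}

\begin{proof}
The first two bounds follow from $|K_r*m|\le Cr$. By Poincar\'e's inequality,
\begin{equation}\label{KV}
|K_r*v|\le Cr\|\nabla v\|_2\quad\text{in }B_\rho\qquad(v\in H^1(\Omega),\ r\le\rho).
\end{equation}
Apply \eqref{KV} to $\widetilde m$, and apply \eqref{REP} and \eqref{NB} to $m-\widetilde m$.
\end{proof}

\begin{Pro}[Balance Law]\label{P-KEY}
Let $m$ be a regular solution with $\|\nabla m(t)\|_2\le\Lambda$. Then $P_\rho(m(t))$ is absolutely continuous in $t$, and for a.e.\ $t$,
\begin{equation}\label{KEY}
\Big|\kappa\frac d{dt}P_\rho(m)+\int\psi_\rho\,q\,\beta^\rho\,dx\Big|\le C(\Lambda,r_0)\,\mathcal R_\rho ,
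\end{equation}
where
$$\mathcal R_\rho=\big(1+\|\beta\|_{H^1(B_{r_0})}\big)\|m_t\|_{L^2(B_{2\rho})}+\|\nabla\beta\|_{L^2(B_\rho)}+\rho^{1/3}\|\beta\|^2_{H^1(B_{r_0})}+N_\rho(u).$$
\end{Pro}

\begin{proof}
For a regular solution, $q$ is an $H^1$ function of time with values in $L^1(\Omega)$. By \eqref{REP} and \eqref{NB}, $F_\rho$ is an $H^1$ function of time with values in $C(\overline B_\rho)$. So we may differentiate, and \eqref{CQ} gives
\begin{equation}\label{DP}
\frac d{dt}P_\rho=\int\psi_\rho\,q\,\partial_tF_\rho\,dx+\int j\cdot\nabla(\psi_\rho F_\rho)\,dx .
\end{equation}

Fix $x\in B_\rho$ and put $\sigma_r=r^{-1}\int_{B_r(x)}|\nabla m|\,dy$. By Fubini's theorem, $\int_0^\rho\sigma_r\frac{dr}r\le N_\rho(\nabla m)$. The Sobolev-Poincar\'e inequality gives $\|m-m^r(x)\|_{L^2(B_r(x))}\le Cr\sigma_r$. Consequently, at the point $x$,
$$|K_r*m|\le Cr\min(1,\sigma_r),\qquad|\nabla(K_r*m)|+r|\nabla m^r|\le C\sigma_r,\qquad|(m_t)^r|\le Cr^{-1}\|m_t\|_{L^2(B_{2\rho})}.$$
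It follows that $|\nabla F_\rho|\le CN_\rho(\nabla m)$. Since $|F_\rho||\nabla\psi_\rho|\le C$ and $|j|\le|m_t||\nabla m|$, the last term of \eqref{DP} is bounded by $C\Lambda(1+N_\rho(\nabla m))\|m_t\|_{L^2(B_\rho)}$.

Next, the time derivative of the integrand of $F_\rho(x)$ differs from $K_r*m_t^c(x)$ by
$$i\,(m_t)^r(x)\times(K_r*m)(x)-i\int K_r(x-y)\big(m(y)-m^r(x)\big)\times m_t(y)\,dy .$$
Both terms are bounded by $C\sigma_r\|m_t\|_{L^2(B_{2\rho})}$. By \eqref{DBAR}, $\kappa m_t^c=2\db\beta+(u^\top)^c+|h|^2m$. Hence \eqref{REP} yields
$$\big|\kappa\,\partial_tF_\rho-(\beta-\beta^\rho)\big|\le C\Big(N_\rho(\nabla m)\|m_t\|_{L^2(B_{2\rho})}+N_\rho(u)+N_\rho(|h|^2)\Big)\quad\text{in }B_\rho .$$

Finally, the inequality in \eqref{ALG} gives $\int\psi_\rho|q||\beta|\,dx\le C\Lambda\|\nabla\beta\|_{L^2(B_\rho)}$. We insert these estimates in \eqref{DP}, and conclude by Lemma \ref{L-W}, \eqref{NB} and the embedding $H^1\subset L^6$.
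\end{proof}

\section{Limits of Regular Solutions}\label{S5}

\begin{proof}[Proof of Theorem \ref{T-OB}]
Take $x_0=0$. After passing to a subsequence, $u_n\rightharpoonup u$ in $\mathcal V$ and the conclusions of Lemma \ref{L-CP} hold.

\emph{Step 1: a bound for $\beta_n$.} As $t\uparrow T_*$, the measures $|h(t)|^2dx$ converge to $2(\mathsf e_*-\mathsf q_*)$, which has no atom at $0$. For $t_0<T_*$ and $t\ge t_0$, estimate \eqref{LA} gives
$$\int_{B_{2r_0}}|h_n(t)|^2dx\le\int_{B_{4r_0}}|h_n(t_0)|^2dx+Cr_0^{-2}(t-t_0)+Cr_0^{2/3}\|u_n\|^2_{\mathcal V}.$$
By Lemma \ref{L-CP}(b), $h_n(t_0)\to h(t_0)$ in $L^2$. First choose $r_0$ small, with $\overline B_{4r_0}\subset D$. Then choose $t_0<T_*$ and $T_1\in(T_*,T']$ close to $T_*$. The right-hand side is then at most $h_0^2$ for large $n$ and $t\le T_1$. By \eqref{LB}, $\beta_n$ is bounded in $L^2(T_*,T_1;H^1(B_{r_0}))$. Moreover, $\beta_n(t)\rightharpoonup\beta(t)$ boundedly in $L^2$ for each $t$. By Ehrling's lemma, $\beta_n\to\beta$ in $L^2(T_*,T_1;L^4(B_{r_0}))$.

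\emph{Step 2: the dissipation does not concentrate.} Let $Q=B_{r_0}\times(T_*,T_1)$ and $\varphi\in C_c^\infty(Q)$. By \eqref{CH} and \eqref{DIS},
\begin{align*}
\alpha\int_Q\varphi|\tau_n|^2={}&\frac12\int_Q\varphi_t|h_n|^2-\int_Q\partial_tm_n\cdot\big(\partial_1\varphi\,h_n-\partial_2\varphi\,J_nh_n\big)\\
&-\int_Q\varphi\,(m_n\times\tau_n)\cdot J_n(\alpha+\gamma J_n)u_n^\top .
\end{align*}
The right-hand side converges by Step 1 and Lemma \ref{L-CP}(a). The limit $m$ is locally regular in $Q$, so it satisfies the same identity. Therefore $\tau_n\to\tau$ strongly in $L^2_{\rm loc}(Q)$.

Fix $T_*<s_1<s_2<T_1$. By Step 1, $|h_n|^2\to|h|^2$ in $L^1(T_*,T_1;L^2(B_{r_0}))$. Equation \eqref{DBAR} and the interior estimate for $\db$ then give $\nabla\beta_n\to\nabla\beta$ in $L^1(s_1,s_2;L^2(B_{r_0/2}))$. Also,
$$\|\partial_tm_n\|_{L^2(B_{2\rho})}+N_\rho(u_n)\le C\|\tau_n\|_{L^2(B_{2\rho})}+C\rho^{1/3}\|u_n\|_{H^1}.$$
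We conclude that
\begin{equation}\label{RS}
\lim_{\rho\to0}\limsup_{n\to\infty}\int_{s_1}^{s_2}\mathcal R_{\rho,n}\,dt=0 .
\end{equation}

\emph{Step 3: the discarded charge stays at the origin.} For $\psi\in C_c^1(\Omega)$, the functions $t\mapsto\int\psi q_n\,dx$ are bounded in $C^{1/2}([0,T])$, by \eqref{CQ}. So, along a subsequence, $q_n(t)\,dx$ converges vaguely for every $t$ to a measure $\mathsf q_t$ that depends continuously on $t$. Lemma \ref{L-CP}(b) gives $\mathsf q_t=q(t)\,dx$ for $t<T_*$, and hence $\mathsf q_{T_*}=\mathsf q_*$.

By \eqref{EQ}, each component of $j_n$ has the form $\partial_km_n\cdot\big(M(m_n)\tau_n+M'(m_n)u_n\big)$ with polynomial $M$ and $M'$. Step 2 and Lemma \ref{L-CP}(a) show that $j_n\to j$ in $\mathcal D'(Q)$. Since $m$ itself satisfies \eqref{CQ} in $Q$, the measure $\mathsf q_t-q(t)\,dx$ on $B_{r_0}$ is independent of $t\in(T_*,T_1)$. This extends to $t=T_*$ because $m\in C([T_*,T'];H^1(D))$. Thus
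$$\mathsf q_t(\{0\})=\mathsf q_*(\{0\})>0\qquad\text{for }T_*<t<T_1 .$$

\emph{Step 4: conclusion.} Integrate \eqref{KEY} for $m_n$ over $(s_1,s_2)$, and recall that $|P_\rho|\le C\rho$. For fixed $\rho$ and $t$ we have $\beta_n^\rho(t)\to\beta^\rho(t)$ uniformly on $B_\rho$, with a bound independent of $n$ and $t$. Letting $n\to\infty$ and using \eqref{RS}, we find
$$\lim_{\rho\to0}\int_{s_1}^{s_2}\!\!\int\psi_\rho\,\beta^\rho(t)\,d\mathsf q_t\,dt=0 .$$
Since $\beta\in L^2(s_1,s_2;C(\overline B_{r_0}))$, this limit equals $\mathsf q_*(\{0\})\int_{s_1}^{s_2}\beta(0,t)\,dt$. The times $s_1$ and $s_2$ are arbitrary, so \eqref{OB} follows.
\end{proof}

\section{Regular Solutions and Blow-up with One Bubble}\label{S6}

Throughout this section $p$ lies in a fixed compact subset of $\mathbb C\setminus\{0\}$, on which constants may depend, and $\eps$ is small. We consider maximal regular solutions with
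\begin{equation}\label{NEAR}
m(0)\in\mathcal X,\qquad\|m(0)-m_0^{\eps,p}\|_{H^2}\le\eps^2,\qquad\|u\|_{L^2(\Omega_T)}\le\eps .
\end{equation}
Let $\be_1,\be_2,\be_3$ be the standard basis and put $\bn=\be_1+i\be_2$. The map $R\mapsto R\bn$ embeds $SO(3)$ in $\mathbb C^3$. If $R_\theta$ is the rotation by $\theta$ about $\be_3$, then $R_\theta\bn=\exp(-i\theta)\bn$.

\subsection{Energy Estimates}
We first record the properties of the data. Write $m_0^{\eps,p}=\Sigma(w_1+f)$, where $w_1=\eps p/(z\log(1/\eps))$ and $\|f\|_{C^1(\overline\Omega)}\le C\eps$. The map $U=\Sigma(w_1)$ has the form \eqref{BUB} with
\begin{equation}\label{PAR0}
R=R_{\arg p},\qquad\lambda=|p|\,\eps/\log(1/\eps),\qquad\xi=0 .
\end{equation}
For $m_0^{\eps,p}$ we have $|h|=4|\db f|/(1+|w_1+f|^2)\le C\eps$. The bound $|D^2\Sigma(w)|\le C(1+|w|)^{-3}$ gives $|\nabla(m_0^{\eps,p}-U)|\le C\eps(1+|\nabla U|)$. Also $|m_0^{\eps,p}-\Sigma(\eps g)|\le C\min(1,\lambda/|x|)$. Under \eqref{NEAR} we therefore have, for every measurable $A\subset\Omega$,
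\begin{equation}\label{INIT}
\begin{gathered}
\|h(0)\|_{L^2(A)}\le C\eps\big(|A|^{1/2}+\eps\big),\qquad\|\nabla(m(0)-U)\|_2\le C\eps,\\
\|m(0)-\be_3-2\eps g\,\be_1\|_2=o(\eps).
\end{gathered}
\end{equation}

\begin{Lem}\label{L-EN}
Assume \eqref{NEAR} and let $0<s\le r_0$.
\begin{enumerate}[(i)]
\item As long as $m$ is regular,
$$\|h(t)\|_2+\|m(t)-\be_3\|_2+\|m_t\|_{L^2(\Omega\times(0,t))}\le C\eps,\qquad\|\nabla m(t)\|_{L^2(\Omega\setminus B_s)}\le C_s\eps .$$
\item At each such time there is a map $U$ of the form \eqref{BUB} with
\begin{equation}\label{APP}
\|\nabla(m(t)-U)\|_2\le C\eps,\qquad\|\nabla U\|_{L^2(\mathbb R^2\setminus B_s)}\le C_s\eps .
\end{equation}
In particular, $\lambda$ and $\xi$ tend to zero uniformly as $\eps\to0$, and $\|q-\frac12|\nabla U|^2\|_1\le C\eps$.
\item If $m$ blows up at $T_*$, then $\liminf_{t\uparrow T_*}\lambda(t)=0$. The $L^2$ limit $m(T_*)$ satisfies $\|\nabla m(T_*)\|_2\le C\eps$.
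\end{enumerate}
\end{Lem}

\begin{proof}
(i) Take a smooth $\zeta$ with values in $[0,1]$ that vanishes on $B_{s/2}$ and equals $1$ outside $B_s$. Put
$$\mathcal E=E(m)-\int(1-\zeta^2)q\,dx=\int\Big(\zeta^2e+\frac12(1-\zeta^2)|h|^2\Big)dx .$$
By \eqref{CQ}, $\big|\frac d{dt}\int(1-\zeta^2)q\,dx\big|\le C_s\|m_t\|_2\,\mathcal E^{1/2}$. With \eqref{DIS} this gives
$$\mathcal E'+c\|m_t\|_2^2\le C_s\mathcal E+C\|u\|_2^2 .$$
By \eqref{INIT}, $\mathcal E(0)\le C_s\eps^2$. Since $\|h\|_2^2\le4\mathcal E$, Gronwall's inequality proves (i). It also shows that $\int(1-\zeta^2)q(t)\,dx=4\pi+O(\eps)$.

(ii) By (i) there is $r\in(r_0,2r_0)$ with $\|m(t)-\be_3\|_{H^1(\partial B_r)}\le C\eps$. On $B_{2r}\setminus B_r$, interpolate radially between this trace and $\be_3$, and project to $\mathbb S^2$. This extends $m(t)|_{B_r}$ to a map $\widetilde m$ on $\mathbb R^2$ whose energy outside $B_r$ is at most $C\eps^2$. Its total charge is $4\pi+O(\eps)$ and belongs to $4\pi\mathbb Z$, so it equals $4\pi$. By \eqref{ALG},
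$$\int|\nabla\widetilde m|^2dx-8\pi=\int|\widetilde h|^2dx\le C\eps^2 .$$
Now (F5) and (i) give \eqref{APP}. The bound on $q$ follows from $q=e-\frac12|h|^2$.

(iii) Suppose that $\lambda$ is bounded below near $T_*$. Then $|\nabla U|\le M_0$ there for some $M_0$, and $k=(|\nabla m|-M_0)_+$ satisfies $\|k\|_2\le C\eps$. Ladyzhenskaya's inequality for $k$ and elliptic regularity give
$$\|\nabla m\|_4^4\le C(M_0)+C\eps^2\|\Delta m\|_2^2=C(M_0)+C\eps^2\big(\|\tau\|_2^2+\|\nabla m\|_4^4\big).$$
For small $\eps$ this makes $\int_0^{T_*}\|\nabla m\|_4^4\,dt$ finite, contrary to (F1). So $\lambda\to0$ along a sequence of times increasing to $T_*$. Along it $\nabla U\rightharpoonup0$ in $L^2$, and \eqref{APP} gives the bound on $\nabla m(T_*)$.
\end{proof}

\subsection{Law of Motion}
For any parameters satisfying \eqref{APP}, put
$$Z=\lambda\log(1/\lambda)\,R\bn .$$
This vector records the size and the orientation of the bubble. The next lemma shows that $P_\rho$ measures it.

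\begin{Lem}\label{L-Z}
In the setting of Lemma \ref{L-EN}, for fixed $\rho$ and uniformly as $\eps\to0$,
$$|P_\rho(m(t))+8\pi Z|\le C\rho\eps+o(\eps+|Z|),$$
where $C$ is independent of $\rho$.
\end{Lem}

\begin{proof}
It suffices to argue along an arbitrary sequence with $\eps\to0$. Put $L=\log(1/\lambda)$ and $v=m(t)-U$. By \eqref{KV}, $F_\rho=G+O(\rho\eps)$ in $B_\rho$, where
$$G=\int_0^\rho\big(K_r*U+i\,m^r\times(K_r*U)\big)\frac{dr}r .$$
We have $|U(y)-R\be_3|\le2\min(1,\lambda/|y-\xi|)$. Hence $|K_r*U|\le C\min(r,\lambda)$ and $|G|\le C\lambda L$. If $\lambda\le\eps^2$, then $\lambda L=o(\eps)$ and the claim follows. So assume that $\lambda>\eps^2$, in which case $\eps L\to0$.

Fix $A>0$. We claim that, uniformly for $|x-\xi|\le A\lambda$ and $\lambda L\le r\le\rho$,
\begin{equation}\label{NECK}
K_r*U(x)=-\lambda\big(R\bn+o(1)\big),\qquad m^r(x)=R\be_3+o(1).
\end{equation}
For the first relation, rescale by $r$ about $\xi$. As $r/\lambda\to\infty$, the functions $\frac r\lambda\big(U_0(ry/\lambda)-\be_3\big)$ converge in $L^1_{\rm loc}$ to $2(y_1,-y_2,0)/|y|^2$, and $(x-\xi)/r\to0$. The relation follows from
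$$\int(-\bar y)\,\eta(y)\,\frac{2(y_1,-y_2,0)}{|y|^2}\,dy=-(1,i,0)=-\bn .$$
For the second relation, note that $|U^r(x)-R\be_3|\le C\lambda/r$. Also $|r\partial_rv^r|\le C\|\nabla v\|_2$, so $|v^r(x)-v^\lambda(x)|\le C\eps L\to0$. It remains to show that $v^\lambda(x)\to0$. The maps $R^{-1}v(\xi+\lambda\,\cdot)$ are bounded and their gradients tend to zero in $L^2$. Every $L^2_{\rm loc}$ limit point is therefore a constant vector $v_\infty$ with $|U_0+v_\infty|=1$ almost everywhere. The image of $U_0$ is dense in $\mathbb S^2$, so $v_\infty=0$. This proves \eqref{NECK}.

The radii $r<\lambda L$ contribute $O(\lambda\log L)$ to $G$, and $\bn+i\,\be_3\times\bn=2\bn$. Hence $G=-2Z+o(\lambda L)$ on $B_{A\lambda}(\xi)$. By Lemma \ref{L-EN}(ii), the integral of $q$ over this disc tends to $4\pi A^2/(1+A^2)$, and the integral of $|q|$ over its complement tends to $4\pi/(1+A^2)$. Letting $A\to\infty$ completes the proof.
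\end{proof}

\begin{Pro}[Law of Motion]\label{P-LAW}
Let $\eps_n\to0$, $p_n\to p\ne0$ and $t_n\to t$ in $[0,T]$. Let $m_n$ be regular on $[0,t_n]$ and satisfy \eqref{NEAR} with parameters $(\eps_n,p_n)$. Suppose that $\|u_n\|_{\mathcal V}=o(\eps_n)$. Then
\begin{equation}\label{LAWP}
\lim_{\rho\to0}\limsup_{n\to\infty}\Big|\eps_n^{-1}P_\rho(m_n(t_n))+8\pi\,\overline{(p-\Gamma(t))}\,\bn\Big|=0,
\end{equation}
and consequently
\begin{equation}\label{LAWZ}
\eps_n^{-1}Z_n(t_n)\longrightarrow\overline{(p-\Gamma(t))}\,\bn .
\end{equation}
\end{Pro}

\begin{proof}
\emph{Step 1: the outer field.} Put $V_n=(m_n-\be_3)/\eps_n$. By Lemma \ref{L-EN}(i), along a subsequence, $V_n(s)\rightharpoonup V(s)$ for every $s<t$, both in $L^2(\Omega)$ and in $H^1$ away from the origin. Also $\partial_tV_n\rightharpoonup V_t$ in $L^2(\Omega\times(0,s))$. Since $V_n\cdot\be_3=-\frac12\eps_n|V_n|^2$, the limit is orthogonal to $\be_3$. We regard it as a complex function, so that $\be_3\times{}$ becomes multiplication by $i$.

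Divide \eqref{EQ} and \eqref{WF} by $\eps_n$ and pass to the limit. We find that
\begin{equation}\label{LIN}
V_t=(\alpha+i\gamma)\Delta V,\qquad\partial_\nu V=0,\qquad V(0)=2g
\end{equation}
holds weakly, for test functions that vanish near the origin.

The maps $h_n(s)/\eps_n$ are bounded in $L^2(\Omega)$. They converge weakly to a function $H(s)$ that equals $2\db V(s)$ in $\Omega\setminus\{0\}$. Smooth functions vanishing near the origin are dense in $H^1$, and $V(s),H(s)\in L^2(\Omega)$. So $2\db V=H$ holds across the origin, and $V(s)$ is bounded in $H^1(\Omega)$. By the same density, \eqref{LIN} holds for all test functions. Uniqueness for this linear problem gives
$$V(s)=2\exp\big(-(\alpha+i\gamma)\mu s\big)g,\qquad H=2\db V,\qquad(\alpha+i\gamma)\int_0^tH(0,s)\,ds=-2\Gamma(t).$$
A vector orthogonal to $\be_3$ with complex coordinate $H$ satisfies $H^c=\overline H\bn$ at $\be_3$. Hence $\beta_n(s)/\eps_n\rightharpoonup\overline{H(s)}\,\bn$ in $L^2(\Omega)$ for each $s<t$.

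\emph{Step 2: the error terms.} By \eqref{LB} and Lemma \ref{L-EN}(i), $\beta_n/\eps_n$ is bounded in $L^2(0,t_n;H^1(B_{r_0}))$ and in $L^\infty(0,t_n;L^2(\Omega))$. Extend it by zero for $s>t_n$. By Step 1 and Ehrling's lemma it converges strongly in $L^2(B_{r_0}\times(0,T))$ to $\mathbf 1_{\{s<t\}}\overline H\bn$, which is a bounded function.

For small $\rho$, let $\chi$ be a logarithmic cutoff that equals $1$ on $B_{2\rho}$, is supported in $\overline B_{\sqrt\rho}$, and satisfies $\int|\nabla\chi|^2dx\le C/\log(1/\rho)$. Then \eqref{LA}, \eqref{LB} and \eqref{INIT} give
$$\limsup_{n\to\infty}\ \eps_n^{-2}\int_0^{t_n}\!\!\int_{B_{2\rho}}\big(|\partial_tm_n|^2+|\nabla\beta_n|^2\big)\,dx\,ds\le C\rho+\frac C{\log(1/\rho)} .$$
The last two terms of $\mathcal R_{\rho,n}$ have time integrals $O(\eps_n^2)$ and $o(\eps_n)$. Thus
$$\lim_{\rho\to0}\limsup_{n\to\infty}\ \eps_n^{-1}\int_0^{t_n}\mathcal R_{\rho,n}\,ds=0 .$$

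\emph{Step 3: integration of the balance law.} By Lemma \ref{L-EN}(ii), $q_n(s)\,dx\to4\pi\delta_0$. Step 1 and dominated convergence give, for fixed $\rho$,
$$\frac1{\kappa\eps_n}\int_0^{t_n}\!\!\int\psi_\rho\,q_n\,\beta_n^\rho\,dx\,ds\longrightarrow4\pi\,\overline{(\alpha+i\gamma)\int_0^tH^\rho(0,s)\,ds}\ \bn .$$
As $\rho\to0$ the right-hand side tends to $-8\pi\overline{\Gamma(t)}\bn$. At time zero, \eqref{PAR0} gives $Z_n(0)/\eps_n\to\bar p\,\bn$. By Lemma \ref{L-Z}, therefore, $\eps_n^{-1}P_\rho(m_n(0))=-8\pi\bar p\,\bn+O(\rho)+o(1)$. Integrating \eqref{KEY} now proves \eqref{LAWP}. The limits found in Step 1 are unique, so no subsequence is needed.

Finally, Lemma \ref{L-Z} and \eqref{LAWP} show first that $Z_n(t_n)/\eps_n$ is bounded. Letting $n\to\infty$ and then $\rho\to0$ in that lemma gives \eqref{LAWZ}.
\end{proof}

\subsection{Regularity and Blow-up}

\begin{proof}[Proof of Theorem \ref{T-BU}]
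(i) If the claim fails, there are $\eps_n\to0$, $p_n\to p\in\mathcal K$ and fields with $\|u_n\|_{\mathcal V}=o(\eps_n)$ whose solutions blow up. By Lemma \ref{L-EN}(iii) there are regular times $t_n$ at which $\lambda\le\eps_n^2$, and we may assume that $t_n\to t$. Then $Z_n(t_n)=o(\eps_n)$. By \eqref{LAWZ}, $p=\Gamma(t)$, which is impossible.

(ii) If the claim fails, there are $\eps_n\to0$ and continuous families of fields with $\sup_{p\in S}\|u_{n,p}\|_{\mathcal V}=o(\eps_n)$ such that all the solutions $m_{n,p}$ are regular on $[0,t_1]$. Define
$$\Theta(m)=\frac1{2\sqrt2\,\pi}\int_\Omega|\nabla m|\,(\partial_1m-i\,\partial_2m)\,dx\in\mathbb C^3 .$$
This is a Lipschitz function of $\nabla m$ on bounded subsets of $L^2$. The same integral over $\mathbb R^2$ is invariant under translations and dilations. We have $U_0=(2x_1,-2x_2,|x|^2-1)/(1+|x|^2)$ and $|\nabla U_0|=2\sqrt2/(1+|x|^2)$. By parity and direct integration,
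$$\int_{\mathbb R^2}|\nabla U_0|\,\partial_1U_0\,dx=2\sqrt2\,\pi\,\be_1,\qquad\int_{\mathbb R^2}|\nabla U_0|\,\partial_2U_0\,dx=-2\sqrt2\,\pi\,\be_2 .$$
So \eqref{APP} gives $\Theta(m_{n,p}(t))=R\bn+O(\eps_n)$. For large $n$ we may therefore project $\Theta$ to the nearest point of $\{R\bn:R\in SO(3)\}$. By (F2) this produces a continuous map
$$\Phi_n:S\times[0,t_1]\to SO(3).$$

By \eqref{PAR0}, the loops $\Phi_n(\cdot,0)$ converge uniformly to $p\mapsto R_{\arg p}$. By \eqref{LAWZ}, applied to arbitrary convergent sequences in $S$, the loops $\Phi_n(\cdot,t_1)$ converge uniformly to $p\mapsto R_{\arg(p-\Gamma(t_1))}$. The circle $S$ encloses exactly one of the points $0$ and $\Gamma(t_1)$. Hence one limit loop makes one full turn about $\be_3$ and represents the nontrivial element of $\pi_1(SO(3))=\mathbb Z/2$, while the other is contractible. For large $n$ the map $\Phi_n$ shows that they are freely homotopic. This is a contradiction.
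\end{proof}

\section{The Lavrentiev Gap}\label{S7}

\begin{proof}[Proof of Theorem \ref{T-GAP}]
\emph{Step 1: a reference trajectory.} Let $S=\{p:|p|=\frac12|\Gamma(T)|\}$. This circle separates $0$ from $\Gamma(T)$. The function $|\Gamma|^2$ is real analytic and nonconstant, so $S$ meets $\Gamma([0,T])$ in finitely many points.

For small $\eps$, consider the set of $p\in S$ for which the solution with data $(m_0^{\eps,p},0)$ is regular on $[0,T]$. It is open by (F2), nonempty by Theorem \ref{T-BU}(i), and different from $S$ by Theorem \ref{T-BU}(ii). Let $p_*$ be a point of its boundary in $S$, and put $m_0^*=m_0^{\eps,p_*}$.

The uncontrolled solution $m^*$ starting from $m_0^*$ blows up at some $T_*\le T$. Continue it to time $T$ by a weak solution starting from $m^*(T_*)$, using (F3). The result is a weak solution on $[0,T]$. By Lemma \ref{L-EN}(iii) and the energy inequality of the continuation,
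\begin{equation}\label{SMALL}
\|\nabla m^*(T)\|_2\le C\eps ,
\end{equation}
with $C$ independent of $\eps$.

\emph{Step 2: the lower bound.} We claim that there is $c>0$ with the following property for all small $\eps$. If
\begin{equation}\label{NBH}
\|m_0-m_0^*\|_{H^2}<\eps^2,\qquad\|m_\Omega-m^*(T)\|_2<\eps^2,
\end{equation}
then every solution that starts from $m_0$ and is regular on $[0,T]$, with any field $u\in\mathcal V$, satisfies
\begin{equation}\label{LOW}
\frac12\|m(T)-m_\Omega\|_2^2+\frac12\|u\|^2_{\mathcal V}\ge\frac{c\,\eps^2}{\log(1/\eps)} .
\end{equation}

Otherwise there are $\eps_n\to0$ and such solutions $(m_n,u_n)$ for which the left-hand side is $o(\eps_n^2/\log(1/\eps_n))$. Denote the corresponding reference objects by $p_{*,n}$ and $m_n^*$. We may assume that $p_{*,n}\to p\in S$. Put $d_n=\eps_n^2+\|m_n(T)-m_n^*(T)\|_2$. Then $d_n\sqrt{\log(1/d_n)}=o(\eps_n)$. By Lemma \ref{L-PB} and \eqref{SMALL},
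$$\limsup_{n\to\infty}\eps_n^{-1}|P_\rho(m_n(T))|\le C\rho .$$
Since $\|u_n\|_{\mathcal V}=o(\eps_n)$, Proposition \ref{P-LAW} applies with $t_n=T$, and \eqref{LAWP} forces $p=\Gamma(T)$. This contradicts $p\in S$, so \eqref{LOW} holds.

\emph{Step 3: the upper bound.} Fix $\eps$, and fix $s$ with $0<2s<T_*$. For $m_0\in\mathcal X$ near $m_0^*$, let $\widehat m$ be the uncontrolled solution starting from $m_0$. By (F2), $\widehat m\to m^*$ in $C([0,2s];H^2)$ and in $C^3(\overline\Omega\times[s,2s])$ as $m_0\to m_0^*$.

Take a smooth $\vartheta:\mathbb R\to[0,1]$ with $\vartheta=0$ for $t\le s$ and $\vartheta=1$ for $t\ge2s$. Define $m=\widehat m$ on $[0,s]$, $m=m^*$ on $[2s,T]$, and
$$m=\frac{(1-\vartheta)\widehat m+\vartheta m^*}{|(1-\vartheta)\widehat m+\vartheta m^*|}\qquad\text{on }[s,2s].$$
This map satisfies the Neumann condition. Put $u=(\alpha+\gamma J)^{-1}m_t-\Delta m-|\nabla m|^2m$ on $[s,2s]$, and $u=0$ at other times. Then $m$ is a regular solution on $[0,2s]$ and a weak solution on $[0,T]$, with field $u$.

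As $m_0\to m_0^*$, we have $u\to0$ in $C^1(\overline\Omega\times[s,2s])$ and $m\to m^*$ in $L^2(\Omega_T)$, while $m(T)=m^*(T)$. Hence there is an open neighbourhood $\mathcal N$ of $(m_0^*,m^*,m^*(T))$ on which \eqref{NBH} holds, $(m,u)\in\mathcal A_w$, and $\mathcal J(m,u)\le\eps^4$.

\emph{Step 4: the open set.} Let $\mathcal O_\eps$ consist of the triples in $\mathcal N$ whose uncontrolled solution is regular on $[0,T]$. This set is open by (F2). By the choice of $p_*$, it contains triples with $m_0=m_0^{\eps,p}$ for suitable $p$ near $p_*$. Smooth $\mathbb S^2$-valued maps are dense among measurable $\mathbb S^2$-valued maps in the $L^2$ norm, so the targets can be chosen smooth as well. Steps 2 and 3, together with Theorem \ref{T-EX}, give \eqref{GAP} for small $\eps$.
\end{proof}

\begin{Rem}
Let $p\to p_*$ through parameters whose uncontrolled solutions are regular. By Lemma \ref{L-CP} and (F2), a subsequence of these solutions converges to a weak solution that agrees with $m^*$ on $[0,T_*]$. By \eqref{LOW}, it differs from $m^*$ at time $T$. So $T_*<T$, the smooth datum $m_0^*$ has two weak solutions with $u=0$, and the one that discards the bubble is not a limit of regular uncontrolled solutions whose data converge in $H^2$.
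\end{Rem}

\begin{Rem}
If the box is bounded, the gap does not depend on the term $\|\nabla u\|^2_{L^2(\Omega_T)}$ in the cost. Indeed, the proof of Proposition \ref{P-LAW} uses only that
$$\|u_n\|_{L^2(\Omega_T)}+\int_0^TN_\rho(u_n)\,dt=o(\eps_n).$$
By \eqref{NB} with $d=\eps_n^2$, this holds for uniformly bounded fields with $\|u_n\|^2_{L^2(\Omega_T)}=o(\eps_n^2/\log(1/\eps_n))$. So \eqref{GAP} remains true without that term, with the minimum replaced by an infimum. We make no claim for a pure $L^2$ control cost with unbounded fields.
\end{Rem}

\end{document}
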